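# Short Proofs of the Forward Error and Residual Bounds for Newton's Method in Floating Point Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Tisseur's bounds for one step of Newton's method in floating point arithmetic, near a nonsingular zero of a function with Lipschitz continuous Jacobian and with a solver that is not too unstable. Both bounds come from one equation for the error before the update is rounded, read in two different norms. The forward error theorem is obtained with its original hypotheses and constants. The residual theorem is obtained with its original hypotheses and with explicit constants, after restoring two terms that are missing from its printed statement. We show that both terms are necessary.

**Key words.** Newton's method, rounding error analysis, forward error, limiting accuracy, limiting residual

**AMS subject classifications.** 65G50, 65H10

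## 1. Introduction

Iterative refinement relies on the fact that Newton's method can reach an accurate answer even when its linear systems are solved inaccurately. Tisseur [7] made this precise in two theorems about a single step, one for the forward error [7, Thm. 2.2] and one for the residual [7, Thm. 2.4]. Her results on the refinement of generalized eigenpairs are deduced from them. Our purpose is to prove the two theorems by a single short argument.

Dennis and Walker [3] gave the forward error analysis on which [7] builds, and Kelley [5] studies the use of several precisions. Kjelgaard Mikkelsen, López-Villellas, and García-Risueño [6] have a short analysis for a different model. They take the relative error of the correction as given, and they do not bound the residual. The closest recent work is that of Brisebarre, Carrino, Mary, and Riccietti [1], who adapt the analysis of [7] to optimization and sharpen it slightly. We compare with their forward error bound in section 3.

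Much of the work in [7] concerns the computed correction. For the forward error, the inverse of the perturbed Jacobian is bounded, then an iteration matrix, and then the correction, by way of the residual. For the residual, the step is analyzed afresh from an expansion about the current iterate. This requires a second bound for the correction and two bounds for the length of the step [7, (2.25)–(2.32)].

We eliminate the correction at the outset by writing it as $x-y$, where $x$ is the old error and $y$ is the new error before the update is rounded. The Newton equation becomes an equation for $y$. Taking norms in it after multiplying by the inverse Jacobian bounds the forward error. Taking norms in it as it stands bounds the residual. None of the intermediate estimates listed above is needed.

The ingredients have precedents. Leaving the unknown error on both sides of an equation is standard in perturbation theory for linear systems [4, Chap. 7]. Rounding in the update is related to the distance from the solution in [6]. The norm weighted by the Jacobian at the solution is that of Dembo, Eisenstat, and Steihaug [2]. From [7] we keep the idea of using the forward error bound to control the quadratic term in the residual. No result of these papers is assumed in the proofs, which occupy section 2.

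## 2. Newton's method in floating point arithmetic

### 2.1. Basics and notation

Fix a vector norm and its subordinate matrix norm. Let $F:\mathbb{R}^m\to\mathbb{R}^m$ be continuously differentiable, with Jacobian satisfying $\|J(w)-J(z)\|\le\beta\|w-z\|$ for all $w,z$. Integration along the segment from $z$ to $w$ gives

$$
\|F(w)-F(z)-J(z)(w-z)\|\le\int_0^1\beta\xi\|w-z\|^2\,d\xi=\frac\beta2\|w-z\|^2. \tag{2.1}
$$

Throughout, $v_*$ is a zero of $F$ at which $J_*=J(v_*)$ is nonsingular, and $\kappa=\|J_*\|\|J_*^{-1}\|$.

We use the error model of [7]. Let $u\in[0,1]$ be the unit roundoff, let $v$ be the current iterate, and put $r=F(v)$ and $J=J(v)$. The next iterate $\bar v$ is given by

$$
(J+E)d=r+e,\qquad \bar v=v-d+\varepsilon, \tag{2.2}
$$

where

$$
\|E\|\le u\phi,\qquad \|e\|\le u\|r\|+\psi,\qquad \|\varepsilon\|\le u(\|v\|+\|d\|). \tag{2.3}
$$

Here $\phi$ measures the errors in the Jacobian and the solver, and $\psi$ those in the evaluation of $F$. Both may depend on $v$ and on the precisions used. The basic hypotheses are

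$$
\beta\|J_*^{-1}\|\|v-v_*\|\le\mu<1,\qquad \eta:=\|J^{-1}E\|\le\nu<1, \tag{2.4}
$$

and we set $K=1/((1-\mu)(1-\nu))$.

Multiplying $F$, $\beta$, $E$, $e$, $\phi$, and $\psi$ by the same positive scalar affects neither the step nor the validity of the theorems below. *In the proofs we therefore take $\|J_*^{-1}\|=1$*, so that $\|J_*\|=\kappa$. The first hypothesis then gives $\|(J-J_*)z\|\le\mu\|z\|\le\mu\|J_*z\|$, and hence

$$
\|z\|\le\|J_*z\|\le\frac{\|Jz\|}{1-\mu}\quad\text{for all } z. \tag{2.5}
$$

Thus $J$ is nonsingular. So is $J+E$, since $(J+E)z=0$ implies $\|z\|\le\nu\|z\|$. The step is therefore well defined.

Now put

$$
x=v-v_*,\qquad y=x-d,\qquad q=\frac\beta2\|x\|^2 .
$$

Applying (2.1) in both directions between $v$ and $v_*$, we get

$$
\|r-Jx\|\le q,\qquad \|r-J_*x\|\le q. \tag{2.6}
$$

With $d=x-y$ and $p=Jx-r-e$, the step (2.2) becomes

$$
Jy=E(x-y)+p,\qquad \|p\|\le q+u\|r\|+\psi, \tag{2.7}
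$$

$$
\bar v-v_*=y+\varepsilon,\qquad \|\varepsilon\|\le u(\|v\|+\|x\|+\|y\|). \tag{2.8}
$$

Neither $d$ nor $J+E$ is needed again.

### 2.2. Forward error

The first result is [7, Thm. 2.2].

**Theorem 2.1.** *If (2.4) holds, then $\bar v$ is well defined and $\|\bar v-v_*\|\le G\|v-v_*\|+g$, with*

$$
G=\frac{\eta}{1-\nu}+\frac{(1+u)^2}{2}K\beta\|J_*^{-1}\|\|v-v_*\|+u(2+u)K\kappa+u,
$$

$$
g=(1+u)K\|J_*^{-1}\|\psi+u\|v_*\|.
$$

*Proof.* Multiply (2.7) by $J^{-1}$ and take norms to get

$$
(1-\nu)\|y\|\le\eta\|x\|+\|J^{-1}\|\|p\|.
$$

Hence, by (2.8) and $\eta\le\nu$,

$$
\begin{aligned}
\|\bar v-v_*\|&\le(1+u)\|y\|+2u\|x\|+u\|v_*\|\\
&\le\Big(\frac{\eta+u}{1-\nu}+u\Big)\|x\|+\frac{1+u}{1-\nu}\|J^{-1}\|\|p\|+u\|v_*\|.
\end{aligned} \tag{2.9}
$$

By (2.5)–(2.7), $\|J^{-1}\|\le1/(1-\mu)$ and $\|p\|\le(1+u)q+u\kappa\|x\|+\psi$. Substitution yields $g$ plus $\|x\|$ times

$$
\frac{\eta+u}{1-\nu}+u+\frac{(1+u)^2}{2}K\beta\|x\|+u(1+u)K\kappa .
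$$

This coefficient is at most $G$ because $u/(1-\nu)\le uK\kappa$. ∎

When $\mu=\nu=1/8$ and $u\kappa\le1/8$, we have $K=64/49$ and $u\le 1/8$, so that

$$
G\le\frac17+\frac{81}{784}+\frac{17}{49}+\frac18<\frac34,\qquad g\le\frac32\|J_*^{-1}\|\psi+u\|v_*\|. \tag{2.10}
$$

This gives a quantitative form of the limiting accuracy result [7, Cor. 2.3]. We write $\widehat v_i$ for the computed iterates and $\phi_i$, $\psi_i$ for the corresponding values of $\phi$, $\psi$.

**Corollary 2.2.** *Suppose that $u\kappa\le1/8$, that $\beta\|J_*^{-1}\|\|\widehat v_0-v_*\|\le1/8$, and that $u\|J(\widehat v_i)^{-1}\|\phi_i\le1/8$ at each step. Then every step multiplies the norm of the error by at most $7/8$, until an iterate satisfies*

$$
\|\widehat v_i-v_*\|\le12\|J_*^{-1}\|\psi_i+8u\|v_*\|.
$$

*Proof.* As long as this inequality fails, (2.10) gives $g\le\|\widehat v_i-v_*\|/8$. The new error is then at most $3/4+1/8$ times the old one, so (2.4) continues to hold with $\mu=\nu=1/8$. ∎

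### 2.3. Residual

Near the solution, the norm of the residual is comparable to the error measured in the norm $\|J_*\cdot\|$. We can therefore reuse (2.7) and (2.8). The next result is [7, Thm. 2.4], with the correction explained in Example 1.

**Theorem 2.3.** *Suppose that $\beta\|J_*^{-1}\|\|v-v_*\|\le\mu<1$ and $u\|J^{-1}\|\phi\le\nu<1$. With $g$ as in Theorem 2.1, put $\tau=\beta g\|J_*^{-1}\|$ and $s=\mu+\tau+u\kappa$. Then*

$$
\|F(\bar v)\|\le c_0(s+\nu)\|F(v)\|+c_1(s+1)\psi+c_2(\mu+\tau+1)u\|J\|\|v\|, \tag{2.11}
$$

*where one can take $c_0=28K^2$, $c_1=5K^2$, and $c_2=4K^2$.*

*Proof.* The hypotheses imply (2.4), and also $\|Ez\|\le\nu\|Jz\|$ for all $z$. By (2.5) and (2.6), $2q\le\mu\|J_*x\|\le\mu(\|r\|+q)$. Hence $q\le\mu\|r\|$, and both $\|Jx\|$ and $\|J_*x\|$ are at most $(1+\mu)\|r\|$.

Taking norms in (2.7) gives $(1-\nu)\|Jy\|\le\nu\|Jx\|+\|p\|$, so by (2.5)

$$
\|J_*y\|\le K(\alpha\|r\|+\psi),\qquad \alpha=\nu(1+\mu)+\mu+u .
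$$

Theorem 2.1 shows that $\frac\beta2\|y+\varepsilon\|\le\sigma:=(G\mu+\tau)/2$. Put $t=u(\kappa+\sigma)$. Then (2.1) with $z=v_*$, together with (2.5) and (2.8), gives

$$
\begin{aligned}
\|F(\bar v)\|&\le\|J_*(y+\varepsilon)\|+\sigma\|y+\varepsilon\|\\
&\le(1+\sigma)\|J_*y\|+(\kappa+\sigma)\|\varepsilon\|\\
&\le(1+\sigma+t)K(\alpha\|r\|+\psi)+t(1+\mu)\|r\|+t\|v\|.
\end{aligned} \tag{2.12}
$$

It remains to read off the constants. Since $G\le K(3+4u\kappa)$, we have $\sigma\le2K(\mu+\tau+\mu u\kappa)$, and so

$$
\sigma\le2Ks,\qquad t\le3Ks,\qquad t=u\kappa(1+\sigma/\kappa)\le4K(\mu+\tau+1)u\kappa .
$$

Also $\alpha\le\min\{4,2(s+\nu)\}$, and $\kappa\le K\|J\|$ by (2.5). The coefficients of $\|r\|$, $\psi$, and $\|v\|$ in (2.12) are thus at most

$$
2K(s+\nu)+20K^2s+6Ks,\qquad K(1+5Ks),\qquad 4K^2(\mu+\tau+1)u\|J\|,
$$

respectively, and (2.11) follows. ∎

The statement printed in [7] has $s$ in place of both $s+\nu$ and $s+1$. This is an omission in the statement only. The two terms are present in the proof [7, (2.25), (2.28)], and they have counterparts in [1, Thm. 2.4]. Neither can be dropped.

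*Example 1.* Let $m=1$ and $F(v)=v$, with $\beta=\mu=\tau=0$, $\kappa=1$, and $s=u$.

- Take $v=1$, $E=u\phi=\nu=1/8$, and $e=\varepsilon=\psi=0$. Then $F(\bar v)=1/9$, whereas (2.11) without the term $\nu$ would give the bound $(c_0+c_2)u$.
- Take $v=0$, $E=\varepsilon=0$, and $e=\psi>0$. Then $|F(\bar v)|=\psi$, whereas (2.11) with $s$ in place of $s+1$ would give the bound $c_1u\psi$.

Either omission would force one of the constants to be of order at least $1/u$.

The constants in (2.11) are generous because they cover all values of $\tau$ and $u\kappa$. When these are small it is better to use (2.12) directly. Doing so gives a precise one-step form of [7, Cor. 2.5].

**Corollary 2.4.** *Suppose that the hypotheses of Theorem 2.3 hold with $\mu=\nu=1/8$, and that $u\kappa\le1/8$ and $\tau\le1/8$. Then*

$$
\|F(\bar v)\|\le\tfrac56\|F(v)\|+2(\psi+u\|J\|\|v\|).
$$

*In particular, the step reduces the residual norm unless $\|F(v)\|\le12(\psi+u\|J\|\|v\|)$.*

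*Proof.* By (2.10), $\sigma\le1/8$, so $t\le\frac98u\kappa\le9/64$. Moreover $\alpha\le25/64$, and $\kappa\le\frac87\|J\|$ by (2.5). The three coefficients in (2.12) are therefore at most

$$
\frac{81}{64}\cdot\frac{25}{49}+\frac{81}{512}<\frac56,\qquad \frac{81}{49},\qquad \frac97u\|J\|. \qquad ∎
$$

To apply the corollary repeatedly, the iterates must remain in the ball $\beta\|J_*^{-1}\|\|v-v_*\|\le1/8$. They do so throughout the phase described by Corollary 2.2. If $\tau\le1/32$ at each step, they do so for all $i$, since then $G\mu+\tau\le1/8$.

## 3. Application to optimization

In [1], $F$ is a gradient and $J$ is a Hessian. The error model is (2.2) with the same bound on $\varepsilon$, with $\|e\|\le\psi$, and with $\|J^{-1}\|\|E\|\le\nu<1$. The derivation of (2.9) used neither the scaling nor the hypothesis on $\mu$, apart from the nonsingularity of $J$. If the Lipschitz condition holds on the segment from $v$ to $v_*$, then $\|p\|\le q+\psi$, and (2.9) gives

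$$
\begin{aligned}
\|\bar v-v_*\|\le{}&\frac{1+u}{2(1-\nu)}\beta\|J^{-1}\|\|v-v_*\|^2+\Big(\frac{\nu+u}{1-\nu}+u\Big)\|v-v_*\|\\
&+\frac{1+u}{1-\nu}\|J^{-1}\|\psi+u\|v_*\|.
\end{aligned}
$$

This is the one-step bound of [1, Thm. 2.3], except that $\nu+u$ replaces $\nu+u\|J\|\|J^{-1}\|$. A condition number enters at this point when the correction is estimated from the residual, as in [7, (2.17)]. Removing that estimate thus sharpens the bound as well as shortening the proof.

## 4. Conclusions

Once the correction is written as the difference of two errors, a floating point Newton step is described by (2.7) and (2.8). The forward error theorem of [7] and the corrected residual theorem follow by taking norms in these equations in two ways. The only analytic tool is the Taylor estimate (2.1), and no hypothesis has been added to either theorem.

## References

[1] N. Brisebarre, G. Carrino, T. Mary, and E. Riccietti, *Mixed precision Newton's method for optimization*, arXiv:2607.04828, 2026.

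[2] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[3] J. E. Dennis, Jr. and H. F. Walker, *Inaccuracy in quasi-Newton methods: Local improvement theorems*, Math. Programming Stud., 22 (1984), pp. 70–85.

[4] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[5] C. T. Kelley, *Newton's method in three precisions*, arXiv:2307.16051, 2023.

[6] C. C. Kjelgaard Mikkelsen, L. López-Villellas, and P. García-Risueño, *How accurate does Newton have to be?*, arXiv:2303.17911, 2023.

[7] F. Tisseur, *Newton's method in floating point arithmetic and iterative refinement of generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1038–1057.
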